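# The Number of Phases Needed to Fit a Regular Positive Density before a Deadline

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Planners for MDPs with deadlines often replace action durations by phase-type distributions, and their running time grows with the number of phases. Enough phases give any accuracy, but this does not say how many a given distribution needs. We answer the question for every *regular* density: one that, up to the deadline, is bounded away from zero, piecewise Hölder with exponent above $1/2$, smooth near both endpoints, and of mass less than one. The least number of phases for error $\epsilon$ in the distribution function equals the least *sum of frequencies* of a trigonometric polynomial that approximates a smooth cutoff of that function within $\epsilon$. The equality holds up to a constant factor in $\epsilon$ and a factor $\epsilon^{-\eta}$ in size, for every $\eta>0$, and it allows arbitrary cycles and rates. For continuous regular densities, linear programming and random rounding find a fit of this near-minimal size.

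Cycles turn out to be essential. A regular, piecewise smooth density with a jump needs $\epsilon^{-4/3+o(1)}$ phases, while its acyclic fits need $\epsilon^{-2+o(1)}$. Positivity is essential too: a shifted exponential needs $\epsilon^{-2+o(1)}$ phases even with cycles.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes

**General Terms:** Algorithms, Theory

**Keywords:** Continuous State Markov Decision Process, Phase-Type Distributions, Sparse Trigonometric Approximation

## 1. INTRODUCTION

An autonomous vehicle that works against a deadline must plan with uncertain action durations. One approach approximates their densities by histograms [10]. Another replaces each duration by a *phase-type* distribution, the absorption time of a finite Markov chain [16]. The CPH algorithm of Marecki, Topol and Tambe [11] takes the second approach and performs its Bellman updates in closed form. Its error analysis explicitly leaves out the phase-type approximation. Every phase becomes a state of the planning problem, so the cost of the method depends on the number of phases that a given duration requires.

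Three lines of work bear on this number: *explicit constructions*, *lower bounds on the order*, and *numerical fitting*. Mixtures of Erlang distributions give upper bounds for classes of densities; see [13] for recent rates. Suitable densities with rational Laplace transforms have exact representations made of rings and Erlang chains [12, 7]. These constructions do not show that a smaller chain would fail.

The classical lower bounds use one feature of the distribution. Aldous and Shepp [1] use its variance. O'Cinneide [14] uses one complex pole, through the theorem of Dmitriev and Dynkin [6]. Neither feature is preserved by a small error on a bounded time interval. Numerical methods such as EM [2] search for a local optimum, and the search is often restricted to acyclic chains [3]. Experiments show that shifted distributions are hard to fit [9], but they cannot rule out better chains.

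In contrast, we characterize the number of phases for each individual regular density. The rule is that *an oscillation of frequency $k$ costs about $k$ phases, and the costs of different frequencies add up* (Theorem 1). Its lower bound rests on a sparsity property of all finite Markov chains (Theorem 2). The rule leads to a near-minimal fitting algorithm for continuous regular densities (Theorem 3), and to exact exponents for piecewise smooth regular densities (Theorem 4). To our knowledge, no such characterization was known.

Several tools are borrowed. Lemma 1 is a local, approximate version of the invariant polygon argument of [6]. Lemma 2 uses the optimal designs of Kiefer and Wolfowitz [8]. Lemma 3 combines rings as in [12], Erlang weights as in [7], and the correspondence between positive systems and phase-type distributions [4]. Lemma 4 is a weighted form of Maurey's sampling argument [15]. The advantage of sparse trigonometric sums in the uniform norm is well known in approximation theory [5].

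## 2. ILLUSTRATIVE DOMAIN

A rover has one unit of time to reach its base, where it earns reward 1. With probability $\vartheta$ the direct route is open, and the drive takes an exponential time with mean 1. Otherwise the rover first makes a detour of length $1/2$. The duration has density

$$f(t)=\vartheta e^{-t}+(1-\vartheta)e^{-(t-1/2)}\mathbf 1_{t\ge 1/2},$$

and the value function of the rover is the corresponding distribution function. Theorem 4 gives the number of phases needed to compute it within $\epsilon$.

| | acyclic chains | all chains |
|---|---|---|
| $\vartheta=0$ | $\epsilon^{-2+o(1)}$ | $\epsilon^{-2+o(1)}$ |
| $0<\vartheta<1$ | $\epsilon^{-2+o(1)}$ | $\epsilon^{-4/3+o(1)}$ |

Nothing in this density is periodic, yet cycles help. Informally, a ring of about $k$ phases keeps an oscillation of frequency $k$ alive until the deadline. Rings with random frequencies, all in step at $t=1/2$, reinforce each other there and nearly cancel elsewhere. Each ring also adds a positive mean to the density, and there is room for this only if $\vartheta>0$.

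## 3. MDPS WITH PHASE-TYPE DURATIONS

### 3.1 Model

There are finitely many states and actions, and time is scaled so that the deadline is 1. Action $a$ in state $s$ cannot be interrupted. Its duration has a continuous distribution function $F_{s,a}$. If it ends in time, the agent moves to $s'$ with probability $P(s'|s,a)$ and earns $R(s,a,s')\in[0,R_{max}]$. The optimal value with time $t$ remaining satisfies

$$V_s(t)=\max_a\sum_{s'}P(s'|s,a)\int_0^t\big(R(s,a,s')+V_{s'}(t-u)\big)\,dF_{s,a}(u).$$

A *subgenerator* on $n$ phases is an $n\times n$ matrix $Q$ with nonnegative off-diagonal entries and $Q\mathbf 1\le0$. We write $P_t=e^{tQ}$. A phase-type distribution is $\tilde F(t)=1-pP_t\mathbf 1$ for a probability vector $p$. It is *acyclic* if $Q$ is triangular in some order of the phases. We allow phases that are never left, since giving them a tiny exit rate changes $\tilde F$ arbitrarily little on $[0,1]$.

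The *error* of $\tilde F$ as a fit of $F$ is $\sup_{0\le t\le1}|F(t)-\tilde F(t)|$. Let $N(\epsilon)$ be the least number of phases of a fit with error at most $\epsilon$. In the rover domain this error is exactly the error of the value function. It controls the error in other domains as well.

**PROPOSITION 1.** *Suppose that $F_{s,a}(1)\le1-b$ for all $s,a$, where $b>0$, and that all durations are replaced by fits with error at most $\epsilon\le b/2$. Then the values change by at most $3\epsilon R_{max}/b^2$. The greedy policy of the fitted model loses at most twice this amount in the true model.*

PROOF. The fitted values $\tilde V$ are nondecreasing in $t$ and at most $2R_{max}/b$. In a Bellman update of $\tilde V$, the integrand is therefore nonincreasing in $u$ and lies in $[0,3R_{max}/b]$. Exchanging a fit for the true distribution changes the integral by at most $3\epsilon R_{max}/b$. The true Bellman operator, and the true operator of any fixed policy, are $(1-b)$-contractions. Both claims follow. $\square$

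### 3.2 Notation

A density $f$ on $[0,1]$, with $F(t)=\int_0^tf$, is **regular** if:

1. $\inf f>0$ and $F(1)<1$;
2. for some $\alpha\in(1/2,1]$, $f$ is $\alpha$-Hölder on each of finitely many intervals that partition $[0,1]$;
3. $f$ is $C^\infty$ on neighborhoods of 0 and of 1 in $[0,1]$.

Fix a nonzero $\zeta\in C_c^\infty(0,1)$ that equals 1 near all points where $f$ is not smooth. Put $G=\zeta F$, extended by zero to $[0,2\pi]$ and then periodically. Let $\langle k\rangle=1+|k|$. The *weight* of a trigonometric polynomial $T=\sum_{k\in\mathbb Z}c_ke^{ikt}$ is

$$\mathrm{wt}(T)=\sum_{k:\,c_k\ne0}\langle k\rangle .$$

Let $W(\epsilon)$ be the least weight of a $T$ with $\|G-T\|\le\epsilon$, where $\|\cdot\|$ is the supremum norm. Taking the real part of $T$ at most doubles its weight.

We also extend $f$ to a positive $2\pi$-periodic function without creating new nonsmooth points. Then $f-G'$ is $C^\infty$ on the circle.

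Throughout, $\epsilon$ is sufficiently small and $L=\log(1/\epsilon)$. Constants $c,C>0$ may change from line to line. They may depend on $f$, $\zeta$ and fixed parameters, but not on $\epsilon$ or on the fit.

The de la Vallée Poussin operator $S_\Omega$ multiplies the $k$th Fourier coefficient $\hat h(k)$ by $\min(1,(2-|k|/\Omega)_+)$. We use these classical facts [17]:

- $\|S_\Omega h\|\le3\|h\|$.
- If $h^{(m)}$ is $\alpha$-Hölder, then $\|h-S_\Omega h\|\le C\Omega^{-m-\alpha}$.
- If $T$ has degree at most $J$, then $\|T'\|\le J\|T\|$ (Bernstein's inequality).
- If $h$ is $\alpha$-Hölder with $\alpha>1/2$, then

$$\sum_{|k|>\Omega}|\hat h(k)|^2\le C\Omega^{-2\alpha},\qquad\sum_{|k|>\Omega}|\hat h(k)|\le C\Omega^{1/2-\alpha}.\tag{1}$$

## 4. ANALYTICAL CHARACTERIZATION

In this section we prove the main result.

**THEOREM 1.** *For every regular density and every $\eta>0$ there is a constant $C$ such that, for all sufficiently small $\epsilon$,*

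$$W(C\epsilon)\le\epsilon^{-\eta}N(\epsilon)\qquad\text{and}\qquad N(C\epsilon)\le\epsilon^{-\eta}W(\epsilon).$$

Section 4.1 proves the first inequality. Section 4.2 proves the second for continuous densities, and Section 4.3 extends it to densities with jumps. Since $\eta$ is arbitrary, it is enough to obtain factors $\epsilon^{-O(\eta)}$.

### 4.1 From Phases to Frequencies

#### 4.1.1 One oscillation

We first show that a rotating function on the phases must shrink, unless it is large on many phases.

**LEMMA 1.** *Let $u$ be a complex function on the phases with $\|u\|\le1$ and $\|Qu-iu\|\le1/4$. Let $m$ be the number of phases $y$ with $|u(y)|\ge1/2$. Then $\|P_{1/4}u\|\le1-c_0/(1+m)$, where $c_0=1/5000$.*

PROOF. Put $\gamma=c_0/(1+m)$ and $r=\sqrt\gamma$. Suppose the claim fails. After multiplying $u$ by a unit scalar, some entry of $P_{1/4}u$ is real and exceeds $1-\gamma$.

Write $P_tu=a_t+ib_t$. Since $P_t$ is a contraction that commutes with $Q$, at every phase

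$$a_t^2+b_t^2\le1,\qquad|\dot a_t|\le5/4,\qquad\dot b_t\ge a_t-1/4 .$$

For $t\in[0,1/4]$ and $\theta\in[0,r]$, let $H(t,\theta)=\max_y(a_t+\theta b_t)(y)$. We have $H(1/4,\theta)\le\max(0,H(t,\theta))$ because the semigroup is substochastic. Hence

$$1-\gamma\le H(t,\theta)\le\sqrt{1+\theta^2}\le1+\gamma/2 .$$

Call $y$ *active* at time $t$ if it attains this maximum for some $\theta$. Then $1-\gamma\le1-b_t(y)^2/2+r|b_t(y)|$. This gives $|b_t(y)|\le3r$, and then $a_t(y)\ge1-4\gamma$.

It follows that $a(y)\ge1/2$ and $\dot b(y)\ge1/4$ throughout $[0,1/4]$. So at most $m$ phases are ever active, each for a total time at most $24r$. If $m(t)$ phases are active at time $t$, then $\int_0^{1/4}m(t)\,dt\le24rm$.

For each $\theta$ and almost every $t$, every maximizer $y$ satisfies

$$\partial_tH=(\dot a_t+\theta\dot b_t)(y)=Q(a_t+\theta b_t)(y)\le0 .$$

The last inequality holds at any nonnegative maximum. Fix $t$ and partition $[0,r]$ into sets $E_y$ according to the first maximizer. On $E_y$, the function $-(\dot a_t+\theta\dot b_t)(y)$ is nonnegative and affine in $\theta$, with slope at most $-1/4$. Its integral over $E_y$ is thus at least $|E_y|^2/8$. Two applications of Cauchy–Schwarz give

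$$\frac32\gamma r\ge\int_0^r\big(H(0,\theta)-H(\tfrac14,\theta)\big)d\theta\ge\int_0^{1/4}\frac{r^2}{8m(t)}dt\ge\frac{r}{3072\,m}.$$

So $\gamma\ge1/(4608m)$, a contradiction. $\square$

#### 4.1.2 Many oscillations

Next we show that independent oscillations cannot all use the same phases. For a function $v$ from the phases to $\mathbb C^d$, define

$$\mathrm{rad}(v)=\inf_{|\det A|=1}\ \max_y|Av(y)|,$$

where $A$ ranges over complex $d\times d$ matrices and $|\cdot|$ is the Euclidean norm. The matrices $Q$ and $P_t$ act on each coordinate of $v$. By convexity, $\mathrm{rad}(P_tv)$ is nonincreasing in $t$.

**LEMMA 2.** *There are absolute constants $\beta\in(0,1)$ and $C_1$ with the following property. Let $Q$ be a subgenerator on $n$ phases, let $\omega>0$, and put $D=I-(Q-i\omega)/(\beta\omega)$. Then every $\mathbb C^d$-valued $v$ satisfies*

$$\mathrm{rad}(P_sv)\le\tfrac12\,\mathrm{rad}(Dv)\qquad\text{for all }s\ge\frac{C_1n}{d\omega}.$$

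PROOF. If $d>n$, the left side is zero. So assume $d\le n$, and rescale time so that $\omega=1$. By a linear change of coordinates and homogeneity, it suffices to show $\mathrm{rad}(P_sv)\le1/2$ when $|Dv|\le1$ at every phase. Suppose instead that $\mathrm{rad}(P_sv)>1/2$.

We have $v=\beta\int_0^\infty e^{-(\beta+i)t}P_tDv\,dt$ and $(Q-i)v=\beta(v-Dv)$. So every $u=P_tv$ satisfies $|u|\le1$ and $|(Q-i)u|\le2\beta$ at every phase. Set $\rho=e^{-8}/2$ and $\beta=\rho/12$.

*A potential.* For $t\le s$ and $u=P_tv$, choose weights $c_x\ge0$ with sum $d$ that maximize the determinant of

$$M=\rho^2I+\sum_xc_xu(x)u(x)^* .$$

Moving weight toward a phase $y$ cannot increase $\log\det M$. Therefore

$$u(y)^*M^{-1}u(y)\le\theta:=\frac1d\sum_xc_xu(x)^*M^{-1}u(x)=1-\frac{\rho^2}d\operatorname{tr}M^{-1}.$$

Taking $A$ proportional to $M^{-1/2}$ gives $\mathrm{rad}(u)\le(\det M)^{1/(2d)}$. Also $\operatorname{tr}M\le2d$. Thus

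$$4^{-d}<\det M\le2^d.\tag{2}$$

The eigenvalues $\mu_k\ge\rho^2$ of $M$ satisfy $\sum_k(\mu_k-\log\mu_k)<4d$, and each summand is positive. So at most $d/4$ of them are below $e^{-16}=4\rho^2$. This gives $\theta\ge1/2$. Consequently $z=\theta^{-1/2}M^{-1/2}u$ satisfies $|z|\le1$ and $|(Q-i)z|\le2\sqrt2\beta/\rho\le1/4$ at every phase.

*One step.* Suppose $t+1/4\le s$. Let $c'$ and $M'$ be the optimal weights and matrix at time $t+1/4$, and put $z'=P_{1/4}z$. Let $\sigma_k$ be the eigenvalues of

$$B=M^{-1/2}M'M^{-1/2}=\rho^2M^{-1}+\theta\sum_xc'_xz'(x)z'(x)^* .$$

Taking the trace of $B$, we can write the drop $\Delta=\log\det M-\log\det M'$ as

$$\Delta=\sum_k(\sigma_k-1-\log\sigma_k)+\theta\sum_xc'_x\big(1-|z'(x)|^2\big).\tag{3}$$

All terms are nonnegative. We claim that $\Delta\ge cd^2/n$ for an absolute constant $c$. Since $d\le n$, we may assume $\Delta<d/2000$.

Let $m_x$ count the phases $y$ with $|z'(x)^*z(y)|\ge1/4$. Then

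$$1-|z'(x)|^2\ge c_0/(1+m_x).\tag{4}$$

This is immediate if $|z'(x)|<1/2$. Otherwise it follows from Lemma 1, applied to $y\mapsto z'(x)^*z(y)/|z'(x)|$.

Let $\Pi$ project onto the eigenvectors of $B$ with eigenvalue above 2. We have $\sum_xc'_xz'(x)z'(x)^*\preceq2B$, and $\sigma\le7(\sigma-1-\log\sigma)$ for $\sigma\ge2$. By (3), $\sum_xc'_x|\Pi z'(x)|^2\le14\Delta$. So the set $X=\{x:|\Pi z'(x)|\le1/8\}$ has $c'$-weight at least $d-896\Delta\ge d/2$.

If $x\in X$ and $y$ is counted by $m_x$, then $|z'(x)^*(I-\Pi)z(y)|\ge1/8$. On the other hand, for each $y$,

$$\sum_xc'_x\,|z'(x)^*(I-\Pi)z(y)|^2\le4 .$$

Summing over $y$ gives $\sum_{x\in X}c'_xm_x\le256n$. By (3), (4) and Cauchy–Schwarz,

$$\Delta\ge\frac{c_0}2\sum_{x\in X}\frac{c'_x}{1+m_x}\ge\frac{c_0}2\cdot\frac{(d/2)^2}{257n}.$$

This proves the claim.

By (2), the drops over the $\lfloor4s\rfloor$ consecutive steps add up to at most $d\log8$. Hence $\lfloor4s\rfloor\le Cn/d$, which is false when $C_1$ is large enough. $\square$

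#### 4.1.3 The spectrum of a fit

Fix $0<\tau<1/2$ and put $\ell=1/2-\tau$. Let $\chi(t)=\exp(-1/t-1/(\ell-t))$ on $(0,\ell)$, and $\chi=0$ elsewhere. This standard bump function satisfies $\|\chi^{(j)}\|\le C(Cj^2)^j$ for $j\ge1$. The window $w(t)=(\chi*\chi)(t-\tau)$ is smooth, and is positive exactly on $(\tau,1-\tau)$. For a phase-type distribution $\tilde F$, put

$$\Phi(\xi)=\int w(t)\tilde F(t)e^{-i\xi t}dt .$$

**THEOREM 2.** *Fix $\tau$, $q\ge2$ and $\eta>0$. For all sufficiently small $\epsilon$, the following holds for every $\tilde F$ with $n$ phases. If $\epsilon^{-\eta}\le\omega\le\epsilon^{-q}$, then the frequencies $\xi\in[\omega,2\omega]$ with $|\Phi(\xi)|\ge\epsilon^q$ are covered by at most $CnL/\omega$ intervals of length $2\epsilon^{-\eta}$.*

PROOF. Add the absorbing state to the chain. Then $\tilde F(t)=pP_th$ on $n+1$ phases, where $h$ is an indicator vector.

Cover $[\omega,2\omega]$ by a bounded number of bands $[\omega',(1+\beta/4)\omega']$ with $\omega\le\omega'\le2\omega$. In one band, take a maximal $\epsilon^{-\eta}$-separated set $\xi_1,\dots,\xi_d$ of frequencies with $|\Phi(\xi_k)|\ge\epsilon^q$. Clearly $d\le\epsilon^{-q}$. It suffices to prove $d\le CnL/\omega$, and we may assume $d\ge1$.

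Define

$$v_k=\int\chi(t)e^{-i\xi_kt}P_th\,dt,\qquad p_l=\int\chi(s)e^{-i\xi_ls}pP_s\,ds,$$

$$H_{lk}=p_lP_\tau v_k=\iint\chi(s)\chi(t)e^{-i\xi_ls-i\xi_kt}\tilde F(\tau+s+t)\,ds\,dt .$$

Then $|H_{kk}|=|\Phi(\xi_k)|\ge\epsilon^q$. For $l\ne k$, hold $s+t$ fixed and integrate by parts $j$ times in $s$. This does not differentiate $\tilde F$, and gives $|H_{lk}|\le C_j\epsilon^{\eta j}$. For a large fixed $j$, all singular values of $H$ are therefore at least $\epsilon^q/2$.

Put $v=(v_1,\dots,v_d)$. Row $l$ of $H$ is $\sum_yp_l(y)(P_\tau v)(y)$, and $\sum_y|p_l(y)|\le1$. Hadamard's inequality gives

$$\epsilon^q/2\le|\det H|^{1/d}\le\mathrm{rad}(P_\tau v).\tag{5}$$

Let $D$ be the operator of Lemma 2 at frequency $\omega'$. By integration by parts, $D^rv_k$ is given by the formula for $v_k$ with $\chi$ replaced by

$$\Big(1-\frac{i(\xi_k-\omega')}{\beta\omega'}+\frac1{\beta\omega'}\frac d{dt}\Big)^r\chi .$$

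For $r=O(L)$, this function is bounded by $C(5/4+Cr^2/\omega')^r\le C(3/2)^r$. Hence $\mathrm{rad}(D^rv)\le C\sqrt d\,(3/2)^r$.

If $\tau/r\ge C_1(n+1)/(d\omega')$, then $r$ applications of Lemma 2 give $\mathrm{rad}(P_\tau v)\le C\sqrt d\,(3/4)^r$. This contradicts (5) for $r=\lceil6qL\rceil$. So $d\le CnL/\omega$. $\square$

Let $E=\{\xi:|\xi|\le\epsilon^{-q},\ |\Phi(\xi)|\ge\epsilon^q\}$, a symmetric set. Summing Theorem 2 over dyadic ranges gives

$$\sum_{k\in E\cap\mathbb Z}\langle k\rangle\le\epsilon^{-3\eta}n,\qquad|E|\le\epsilon^{-2\eta}\sqrt n .\tag{6}$$

In the first bound we count all frequencies below $\epsilon^{-\eta}$ directly. In the second we do so below $\max(\epsilon^{-\eta},\sqrt n)$.

PROOF OF THE FIRST INEQUALITY IN THEOREM 1. Let $\tilde F$ be a fit with error at most $\epsilon$ and $n=N(\epsilon)$ phases. Take $q=2$, and choose $\tau$ so that $\zeta$ is supported in $(\tau,1-\tau)$. Regard $wF$ and $w\tilde F$ as functions on the circle.

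Since $wF$ is Lipschitz, $S_{1/\epsilon}(w\tilde F)$ is within $C\epsilon$ of $wF$. Delete its terms with frequencies outside $E$. There are $O(1/\epsilon)$ of them, each smaller than $\epsilon^2$, so the error remains $C\epsilon$. By (6), the result has weight at most $\epsilon^{-3\eta}n$.

Multiply it by $S_{\epsilon^{-\eta}}(\zeta/w)$, which is within $C\epsilon$ of the smooth function $\zeta/w$. The product is within $C\epsilon$ of $G$. Since $\langle k+j\rangle\le\langle k\rangle\langle j\rangle$, its weight is at most $C\epsilon^{-5\eta}n$. $\square$

### 4.2 From Frequencies to Phases

A *wave* is a function $g(t)=h(\nu t)$, where $\nu>0$ and $h$ is a strictly positive trigonometric polynomial of degree at most $J$, with $J\ge1$. Its *cost* is $(1+\nu)J^2$, and its *ratio* is $\max h/\min h$.

**LEMMA 3.** *Fix $\kappa\ge1$ and $M,b>0$. Let $g$ be a finite sum of waves with total cost $K$. Suppose that their ratios are at most $\kappa$, their maxima sum to at most $M$, and $\int_0^1g\le1-b$. Then $t\mapsto\int_0^tg$ has a fit with error at most $\epsilon$ and at most $C(\kappa,M,b)KL$ phases.*

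PROOF. Consider one wave. Put $m=\lceil4\pi\kappa\nu J^2\rceil$ and $\sigma=2\pi/m$. Let $X_t$ start at 0 on the circle and jump by $\sigma$ at rate $\nu/\sigma$. This is a ring with $m$ phases. Its generator is $\mathcal Lh(x)=(\nu/\sigma)(h(x+\sigma)-h(x))$.

The operator $\Theta=\nu\,d/dx-\mathcal L$ commutes with $\mathcal L$ and preserves the real trigonometric polynomials of degree at most $J$. By Taylor's theorem and Bernstein's inequality, its norm on them is at most $\nu\sigma J^2/2\le1/(4\kappa)$.

Let $Y_t$ be an independent Poisson process of rate $\lambda$, and put $h_j=(I+\Theta/\lambda)^jh$. Then

$$\mathbb E\,h_{Y_t}(X_t)=(e^{t\mathcal L}e^{t\Theta}h)(0)=h(\nu t).$$

Moreover $\|h_j-h\|\le(e^{j/(4\kappa\lambda)}-1)\|h\|$. Hence $0<h_j\le2\|h\|$ for $j\le2\lambda$.

Put $\delta=\min(1/2,b/(8M))$. Stop the pair $(X,Y)$ at the time $\Gamma$ when $Y$ reaches $n_0=\lceil(1+\delta)\lambda\rceil$. Let $\tilde g(t)$ be the sum over all waves of $\mathbb E[h_{Y_t}(X_t);\,t<\Gamma]$. For $t\le1$, the Poisson tail bound gives

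$$|\tilde g(t)-g(t)|\le M\,\mathbb E[e^{Y_1/\lambda};\,Y_1\ge n_0]\le Ce^{-c\lambda}.$$

Choose $\lambda=CL$ so that this is at most $\min(\epsilon,b/2)$. For large $\lambda$ we also have

$$\int_1^\infty\tilde g\le2M\,\mathbb E(\Gamma-1)_+\le4M\delta\le b/2 .$$

So $\int_0^\infty\tilde g\le1$.

We have written $\tilde g(t)=p_0e^{tA}h_0$. Here $A$ is the invertible subgenerator of the disjoint union of the stopped pairs, $p_0$ marks their starting phases, and $h_0$ is the vector of the positive values $h_j(x)$. There are at most $CKL$ phases.

Let $v=(-A)^{-1}h_0>0$ and $Q=\mathrm{diag}(v)^{-1}A\,\mathrm{diag}(v)$. This is a subgenerator with exit rates $h_0/v$. The initial vector $p_0\,\mathrm{diag}(v)$ has mass $\int_0^\infty\tilde g\le1$ and yields the absorption density $\tilde g$. Put the remaining mass on one phase that is never left. $\square$

**PROPOSITION 2.** *Let $f$ be regular and continuous, and let $T$ be real with $\|G-T\|\le\epsilon$. Then $F$ has a fit with error at most $C\epsilon$ and at most $C(\mathrm{wt}(T)+\epsilon^{-2\eta})L$ phases.*

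PROOF. Put $\Omega_0=\epsilon^{-\eta}$ and $\Omega=\epsilon^{-1/(1+\alpha)}$, and define

$$U=(I-S_{\Omega_0})S_\Omega T,\qquad g=S_{\Omega_0}f+U' .$$

Then

$$f-g=(I-S_{\Omega_0})(f-G')+\big((I-S_{\Omega_0})(G-S_\Omega T)\big)' .$$

The first term is $O(\epsilon)$ because $f-G'$ is smooth. Also $\|G-S_\Omega T\|\le C\epsilon$ because $G'$ is $\alpha$-Hölder. So $\int_0^tg=F(t)+O(\epsilon)$ on $[0,1]$.

Write $U'=\sum_{k>0}a_k\cos(kt+\phi_k)$ with $a_k\ge0$. By (1), Cauchy–Schwarz and Parseval,

$$\sum_ka_k\le\sum_{|k|>\Omega_0}|k\hat G(k)|+\sum_{|k|\le2\Omega}|k|\,|\hat T(k)-\hat G(k)|\le C\Omega_0^{1/2-\alpha}+C\Omega^{3/2}\epsilon .$$

Both terms tend to zero because $\alpha>1/2$. Now

$$g=\Big(S_{\Omega_0}f-2\sum_ka_k\Big)+\sum_ka_k\big(2+\cos(kt+\phi_k)\big).$$

The first bracket converges uniformly to $f$. It is therefore a wave with bounded ratio and cost $O(\Omega_0^2)$. Each remaining nonzero term is a wave with ratio 3 and cost $\langle k\rangle$. Lemma 3 completes the proof. $\square$

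This proves Theorem 1 for continuous densities.

### 4.3 Extension to Densities with Jumps

At a jump the amplitudes $a_k$ are not summable, and the offsets $2a_k$ would exceed the density. We will use trains of short positive pulses, whose means are small. Two lemmas are needed first.

**LEMMA 4.** *Fix $q\ge 1$. Let $\mu$ be a finite measure on a measurable family of real functions $u_\theta$ on $[0,2\pi]$. Suppose that $\|u_\theta\|\le A_\theta$ with $A_\theta>0$, and that $u_\theta$ has Lipschitz constant at most $\epsilon^{-q}A_\theta$. Suppose that costs $c_\theta$ satisfy $1\le c_\theta\le K\le\epsilon^{-q}$ and*

$$\int A_\theta\sqrt{c_\theta}\,d\mu\le\epsilon\sqrt K .$$

*Then there is a random finitely supported measure $\tilde\mu\ge0$ with mean $\mu$ such that, with probability at least $3/4$, its support has total cost at most $8KL$ and $\|\int u_\theta\,d(\tilde\mu-\mu)\|\le C\epsilon$.*

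PROOF. Sample a Poisson process with intensity $\lambda_\theta\,d\mu$, where

$$\lambda_\theta=\frac{L\sqrt K\,A_\theta}{\epsilon\sqrt{c_\theta}},$$

and give each sampled point mass $1/\lambda_\theta$. The expected total cost of the points is at most $KL$. So the cost is at most $8KL$ with probability at least $7/8$.

Let $Z=\int u_\theta\,d(\tilde\mu-\mu)$ and $s=\pm L/\epsilon$. Then $|su_\theta/\lambda_\theta|\le1$. The exponential formula for Poisson processes, with $e^x-1-x\le x^2$ for $|x|\le1$, gives

$$\log\mathbb E\,e^{sZ(t)}\le s^2\int\frac{A_\theta^2}{\lambda_\theta}d\mu\le L .$$

Thus $\Pr(|Z(t)|>C\epsilon)\le2\epsilon^{C-1}$ for each $t$. When the cost bound holds, $Z$ has Lipschitz constant at most $9\epsilon^{1-2q}$. A union bound over a grid of mesh $\epsilon^{2q}$ finishes the proof. $\square$

**LEMMA 5.** *Let $f$ be regular. Suppose that $f$ has a jump and $j=0$, or that $f$ is piecewise $C^\infty$ and $f^{(j)}$ is its first discontinuous derivative. Then $W(\epsilon)\ge c\,\epsilon^{-4/(2j+3)}$.*

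PROOF. Let $f^{(j)}$ have jumps $J_l$ at points $t_l$, and put $\sigma(k)=\sum_lJ_le^{-ikt_l}$. Subtracting sawtooth functions from $G^{(j+1)}$ leaves an $\alpha$-Hölder function $h$. So for $k\ne0$,

$$\hat G(k)=(ik)^{-j-1}\Big(\frac{\sigma(k)}{2\pi ik}+\hat h(k)\Big).$$

The sequence $\sigma$ is bounded, and its mean square over $(\omega,2\omega]$ tends to $\sum_lJ_l^2>0$. By (1), $\sum_{k>\omega}|\hat h(k)|^2=o(1/\omega)$.

A polynomial of weight below $c\omega^2$ has fewer than $c\omega$ frequencies in $(\omega,2\omega]$. If $c$ is small, Parseval's identity on the other frequencies shows that its error is at least $c'\omega^{-j-3/2}$. Choose $\omega$ so that this quantity equals $2\epsilon$. $\square$

By Lemma 5, the next proposition completes the proof of Theorem 1.

**PROPOSITION 3.** *For every regular density with a jump and every $\eta>0$, we have $N(C\epsilon)\le\epsilon^{-4/3-\eta}$ for small $\epsilon$.*

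PROOF. Fix an integer $R>2/\eta$ and a small constant $\delta\in(0,1)$, to be chosen later. Put

$$s=\epsilon^{-1/(3R)},\qquad a_i=\epsilon^{-2/3}s^i\quad(0\le i\le R),\qquad\psi_a(t)=e^{-at}\mathbf 1_{t>0}.$$

Call a function *negligible* if its integral over $[0,t]$ is $O(\epsilon)$, uniformly for $t\le1$.

*Removing the jumps.* At each jump $t_l$, of size $J_l$, subtract from $f$ the $2\pi$-periodization of $|J_l|\psi_{a_0}(\pm(t-t_l))$. Choose the sign that places the pulse on the higher side of the jump. The periodization changes the pulse negligibly on $[0,1]$.

The remainder $r$ is continuous and uniformly bounded, and $\inf r\ge\inf f-o(1)$. Its Fourier coefficients differ by $O(a_0/k^2)$ from those of a fixed $\alpha$-Hölder function. With $\Omega=a_0s$, (1) gives $\sum_{|k|>\Omega}|\hat r(k)|=o(1)$. So $r-S_\Omega r$ is a sum of sinusoids with frequencies above $\epsilon^{-2/3}$ and total amplitude $o(1)$.

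Each removed pulse splits as

$$\psi_{a_0}=\sum_{i<R}(\psi_{a_i}-\psi_{a_{i+1}})+\psi_{1/\epsilon}.$$

The last term is negligible.

*Replacing one pulse by trains.* Let $\varphi=\psi_b-\psi_a\ge0$, where $b=a_i$ and $a=a_{i+1}=bs$. Its Fourier transform on the line is $\hat\varphi(\xi)=(b+i\xi)^{-1}-(a+i\xi)^{-1}$. Hence

$$|\hat\varphi(\xi)|\le\min(1/b,\ 1/|\xi|,\ a/\xi^2).\tag{7}$$

For $\nu\in[\delta b,2\delta b]$, define the *train*

$$g_\nu(t)=\frac\nu{2\pi}\sum_{k\in\mathbb Z}\hat\varphi(k\nu)\Big(1-\frac{|k\nu|}{as}\Big)_+e^{ik\nu t}.$$

It is the periodization of $\varphi$ with period $2\pi/\nu$, convolved with a Fejér kernel. So $0\le g_\nu\le2$, its integral over one period is at most $1/b$, and its mean $\bar g_\nu$ is at most $\delta$. Its degree in $\nu t$ is at most $s^2/\delta$.

Let $\nu=\delta b/y$, where $y$ is random with a fixed density $\varpi\in C_c^\infty(1/2,1)$. Substituting $\xi=k\nu$ in each term gives

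$$\mathbb E[g_\nu(t)-\bar g_\nu]=\frac1{2\pi}\int\hat\varphi(\xi)\Big(1-\frac{|\xi|}{as}\Big)_+m\Big(\frac{|\xi|}{\delta b}\Big)e^{i\xi t}d\xi ,$$

where $m(x)=x^{-1}\sum_{k\ge1}\varpi(k/x)$. This is a Riemann sum of a smooth compactly supported density, so $|m(x)-1|\le C/(1+x^2)$. By Fourier inversion and (7),

$$\varphi(t)=\mathbb E[g_\nu(t)-\bar g_\nu]+\int e(\xi)e^{i\xi t}d\xi ,$$

$$|e(\xi)|\le C\min(1/b,1/|\xi|),\qquad\int|e|\le C\delta+C\,\frac{1+\log s}s .$$

These constants do not depend on $\delta$. The last integral representation is a mixture of real sinusoids, since $e(-\xi)=\overline{e(\xi)}$.

*Sampling.* Collect these decompositions for all pulses, translated and reflected as required. Discard the sinusoids with frequencies above $1/\epsilon$, whose sum is negligible. Up to a negligible function,

$$f=S_\Omega r+\int(g_\theta-m_\theta)\,d\mu(\theta)\qquad\text{on }[0,1].\tag{8}$$

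Here each $g_\theta$ is a wave and $m_\theta$ is its mean. With $u_\theta(t)=\int_0^t(g_\theta-m_\theta)$ and $\|u_\theta\|\le A_\theta$, the waves are of two kinds:

| $g_\theta$ | $m_\theta$ | ratio | cost $c_\theta$ | $A_\theta$ |
|---|---|---|---|---|
| a train plus $\delta$ | $\le2\delta$ | $\le3/\delta$ | $\le C_\delta bs^4$ | $1/b$ |
| $2+\cos(\xi t+\phi)$ | $2$ | $3$ | $1+\xi$ | $C/(1+\xi)$ |

The trains have total $\mu$-mass $R\sum_l|J_l|$. The sinusoids have total mass at most $CR\delta+o(1)$. Thus

$$\int m_\theta\,d\mu\le CR\delta+o(1),\qquad\int\|g_\theta\|\,d\mu\le CR,\tag{9}$$

with $C$ independent of $\delta$.

All the rates $b$, and all frequencies of $r-S_\Omega r$, are at least $\epsilon^{-2/3}$. Also $\int|e(\xi)|\,|\xi|^{-1/2}d\xi\le Cb^{-1/2}$. Therefore $\int A_\theta\sqrt{c_\theta}\,d\mu\le Cs^2\epsilon^{1/3}$. Lemma 4 applies with $q=3$ and $K=Cs^4\epsilon^{-4/3}$.

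By Markov's inequality, some outcome $\tilde\mu$ satisfies both the conclusion of Lemma 4 and (9) with ten times the right sides. Replacing $\mu$ by $\tilde\mu$ changes (8) negligibly and gives

$$g=\Big(S_\Omega r-\int m_\theta\,d\tilde\mu\Big)+\int g_\theta\,d\tilde\mu .$$

Choose $\delta$ so small that the first bracket is at least $\frac12\inf f$ for small $\epsilon$. It is then a wave with bounded ratio and cost $O(\Omega^2)=O(K)$. So $g$ is a sum of waves with bounded ratios, bounded sum of maxima, and total cost $O(KL)$. Also $\int_0^1g=F(1)+O(\epsilon)$. Lemma 3 gives a fit with error $C\epsilon$ and $O(\epsilon^{-4/3-4/(3R)}L^2)$ phases. $\square$

## 5. FITTING ALGORITHM

For a density with a jump, the explicit construction of Section 4.3 is already near-minimal. For a continuous density we must find a polynomial of nearly least weight. We now show that a linear relaxation is enough.

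**Algorithm 1** FOURIERFIT$(f,\epsilon)$

```
1: G₁ ← S_{1/ε} G
2: for K = 1, 2, 4, ... do
3:    Λ ← { k : |Ĝ₁(k)|² ≥ ε²⟨k⟩/K }
4:    if Σ_{k∈Λ} ⟨k⟩ ≤ 10K and LP(K) has a solution U then exit loop
5: T ← (terms of U in Λ) + SAMPLE(other terms of U)
6: return the fit that Proposition 2 builds from T
```

The unknown of LP$(K)$ is a real trigonometric polynomial $U$ whose frequencies satisfy $|k|\le2/\epsilon$ and $\langle k\rangle\le K$. The constraints are $|G_1-U|\le3\epsilon$ on a grid of mesh at most $\epsilon/2$, and

$$\sum_{k\notin\Lambda}\sqrt{\langle k\rangle}\,\big(|\mathrm{Re}\,\hat U(k)|+|\mathrm{Im}\,\hat U(k)|\big)\le6\epsilon\sqrt K .$$

SAMPLE applies Lemma 4 with counting measure and budget $36K$. It treats the frequencies $\pm k$ as one function of cost $\langle k\rangle$.

**THEOREM 3.** *Fix a continuous regular density and $\eta>0$. Assume that the constants used in Proposition 2 and the first $O(1/\epsilon)$ Fourier coefficients of $f$ and $G$ are given. For small $\epsilon$, with probability at least $3/4$, FOURIERFIT returns a fit with error at most $C\epsilon$ and at most $\epsilon^{-\eta}N(\epsilon/C)$ phases. It does so by solving $O(L)$ linear programs with $O(1/\epsilon)$ variables and constraints, followed by $\epsilon^{-O(1)}$ operations on real numbers.*

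PROOF. We show that the loop stops once $K\ge2W(\epsilon)$. Take a real $T^*$ with weight at most $K$ and $\|G-T^*\|\le\epsilon$. Put $U=S_{1/\epsilon}T^*$, and let $\Lambda^*$ be its set of frequencies. Then $\|G_1-U\|\le3\epsilon$, so Parseval's identity gives

$$\sum_{k\in\Lambda}\langle k\rangle\le K+\frac K{\epsilon^2}\sum_{k\notin\Lambda^*}|\hat G_1(k)|^2\le10K .$$

By the definition of $\Lambda$ and Cauchy–Schwarz,

$$\sum_{k\in\Lambda^*\setminus\Lambda}\sqrt{\langle k\rangle}\,|\hat U(k)|\le\sum_{k\in\Lambda^*}\frac{\epsilon\langle k\rangle}{\sqrt K}+3\epsilon\sqrt K\le4\epsilon\sqrt K .$$

Since $4\sqrt2<6$, this $U$ solves LP$(K)$. The final $K$ is therefore at most $4W(\epsilon)=O(\epsilon^{-2})$.

By Bernstein's inequality, any solution has $\|G_1-U\|\le6\epsilon$. Also $\|G-G_1\|\le C\epsilon$. By Lemma 4, with probability at least $3/4$, line 5 gives $\|G-T\|\le C\epsilon$ and $\mathrm{wt}(T)\le CW(\epsilon)L$. Apply Proposition 2 and the first inequality of Theorem 1, both with a smaller $\eta$. Line 6 only evaluates explicit formulas and solves one linear system of polynomial size. $\square$

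The algorithm can serve as the approximation step of CPH, and Proposition 1 then bounds the resulting loss.

## 6. COMPARISONS

We now compare general and acyclic fits, and test the role of positivity.

**THEOREM 4.** *Let $f$ be regular and piecewise $C^\infty$, and let $f^{(j)}$, with $j\ge0$, be its first discontinuous derivative.*

*(a) $N(\epsilon)=\epsilon^{-4/(2j+3)+o(1)}$.*

*(b) Every acyclic fit with error at most $\epsilon$ has at least $\epsilon^{-2/(j+1)+o(1)}$ phases.*

*(c) Suppose instead that $F=0$ on $[0,t_0]$, where $0<t_0<1$, and that $F(t_0+h)\ge ch^{j+1}$ for small $h>0$. Then $N(\epsilon)\ge\epsilon^{-2/(j+1)+o(1)}$.*

*For $j=0$ and a bounded density, the bounds in (b) and (c) are attained by acyclic fits.*

PROOF. (a) The lower bound follows from Theorem 1 and Lemma 5. For the upper bound, note that $|\hat G(k)|\le C|k|^{-j-2}$, and put $\omega=\epsilon^{-2/(2j+3)}$. Keep the frequencies $|k|\le\omega$. Discard those above $\omega^2$, which costs $O(\epsilon)$. The others satisfy

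$$\sum\sqrt{\langle k\rangle}\,|\hat G(k)|\le C\omega^{-j-1/2}=C\epsilon\omega .$$

Lemma 4 with $K=C\omega^2$ gives $W(C\epsilon)\le C\omega^2L$. Now apply Theorem 1.

(b) An acyclic fit with $n$ phases is a mixture, possibly defective, of sums of at most $n$ independent exponential variables. Each sum has Laplace transform $\prod_l\lambda_l/(\lambda_l+z)$. On the rays $\arg z=\pm(\pi/2+n^{-1/2})$, its modulus is at most $(\cos n^{-1/2})^{-n}\le2$. Laplace inversion along these rays gives, for every $r\ge1$,

$$|\tilde F^{(r)}(t)|\le\frac2\pi\int_0^\infty x^{r-1}e^{-xt\sin(n^{-1/2})}dx\le C_r(\sqrt n/t)^r .$$

Let $f^{(j)}$ jump by $J$ at $t_0$, and fix $r\ge j+2$. Take the $r$th finite difference on the points $t_0-(r-1)h,\dots,t_0,t_0+h$. For $F$ it equals $Jh^{j+1}/(j+1)!+O(h^{j+2})$.

With $h=C_r\epsilon^{1/(j+1)}$ and $C_r$ large, its modulus is at least $2^{r+1}\epsilon$. The same difference of $\tilde F$ then has modulus at least $2^r\epsilon$. Hence $(h\sqrt n)^r\ge c_r\epsilon$, that is, $n\ge c_r\epsilon^{2/r-2/(j+1)}$. Since $r$ is arbitrary, (b) follows.

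(c) Let $\tilde F$ be a fit with $n$ phases and error at most $\epsilon$. Use Theorem 2 with $q=3$ and $\tau<\min(t_0,1-t_0)$. Put $u=(w\tilde F)'$, whose Fourier transform is $i\xi\Phi(\xi)$.

Because $\tilde F$ is increasing and $\tilde F(t_0)\le\epsilon$, we have $\int|u|\le C$ and $\int_{t<t_0}|u|\le C\epsilon$. The entire function

$$\Psi(z)=\int_{t_0}^1u(t)e^{-z(t-t_0)}dt$$

is therefore bounded by $C$ on the right half-plane. It satisfies $|\Psi(i\xi)|\le C\epsilon$ whenever $|\xi|\le\epsilon^{-2}$ and $\xi\notin E$.

Let $\omega=c_1\epsilon^{-1/(j+1)}$ with $0<c_1\le1$, and suppose that $|E|\le\omega/L$. The excluded frequencies then have mass at most $1/L$ under the Poisson kernel $\omega/(\pi(\omega^2+\xi^2))$. Since $\log|\Psi|$ is subharmonic and bounded above, $|\Psi(\omega)|\le C\epsilon^{1-1/L}\le C\epsilon$, with $C$ independent of $c_1$. But integration by parts gives

$$\Psi(\omega)=\omega\int_{t_0}^1w\tilde Fe^{-\omega(t-t_0)}dt-w(t_0)\tilde F(t_0)\ge c\,\omega^{-j-1}-C\epsilon .$$

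For small $c_1$ these bounds conflict. So $|E|>\omega/L$, and (6) gives $\sqrt n\ge\epsilon^{2\eta}\omega/L$. This proves (c).

The last assertion follows from the classical Erlang mixture. Give weight $F(k/n)-F((k-1)/n)$ to the Erlang distribution with $k\le n$ stages and rate $n$. This fit is acyclic and has $n+1$ phases. It equals $\mathbb E\,F(\min(Y/n,1))$, where $Y$ is Poisson with mean $nt$. Its error is at most $\|f\|/\sqrt n$. $\square$

Thus a nonconstant positive histogram of mass less than one needs $\epsilon^{-4/3+o(1)}$ phases, against $\epsilon^{-2+o(1)}$ for acyclic fits. A regular, continuous, piecewise linear density with a corner needs $\epsilon^{-4/5+o(1)}$ phases, against at least $\epsilon^{-1+o(1)}$.

Positivity cannot be dropped from Theorem 1. For the rover with $\vartheta=0$, the sampling argument in (a) still gives $W(\epsilon)\le\epsilon^{-4/3+o(1)}$, while $N(\epsilon)=\epsilon^{-2+o(1)}$.

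## 7. SUMMARY

The size of a phase-type model governs the cost of analytical planning with deadlines. For every regular density, we showed that this size is determined by a sparse Fourier approximation problem in which frequency $k$ has price $1+|k|$, up to a factor $\epsilon^{-\eta}$ and a constant factor in the error. The proof has two parts. A finite Markov chain cannot sustain many fast oscillations on the same phases, and rings of phases realize any suitable sum of positive waves at nearly the matching cost. For piecewise smooth regular densities with a singularity, cycles therefore save a polynomial factor.

The results are asymptotic and their constants are large, so they do not predict the best fit with a handful of phases. We have not characterized densities with zeros, densities that are singular at an endpoint, or general densities with Hölder exponent at most $1/2$.

## 8. REFERENCES

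[1] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3):467–473, 1987.

[2] S. Asmussen, O. Nerman, and M. Olsson. Fitting phase-type distributions via the EM algorithm. *Scandinavian Journal of Statistics*, 23(4):419–441, 1996.

[3] A. Bobbio and M. Telek. A benchmark for PH estimation algorithms: Results for acyclic-PH. *Stochastic Models*, 10(3):661–677, 1994.

[4] C. Commault and S. Mocanu. Phase-type distributions and representations: Some results and open problems for system theory. *International Journal of Control*, 76(6):566–580, 2003.

[5] R. DeVore and V. Temlyakov. Nonlinear approximation by trigonometric sums. *Journal of Fourier Analysis and Applications*, 2(1):29–48, 1995.

[6] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 10:167–184, 1946.

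[7] I. Horváth and M. Telek. A constructive proof of the phase-type characterization theorem. arXiv:1502.00521, 2015.

[8] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

[9] Ľ. Korenčiak, J. Krčál, and V. Řehák. Dealing with zero density using piecewise phase-type approximation. arXiv:1406.7527, 2014.

[10] L. Li and M. Littman. Lazy approximation for solving continuous finite-horizon MDPs. In *AAAI*, pages 1175–1180, 2005.

[11] J. Marecki, Z. Topol, and M. Tambe. A fast analytical algorithm for MDPs with continuous state spaces. University of Southern California.

[12] S. Mocanu and C. Commault. Sparse representations of phase-type distributions. *Stochastic Models*, 15(4):759–778, 1999.

[13] H. D. Nguyen. Approximation by mixtures of multivariate Erlang distributions. arXiv:2603.18506, 2026.

[14] C. O'Cinneide. Phase-type distributions and invariant polytopes. *Advances in Applied Probability*, 23(3):515–535, 1991.

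[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[16] H. Younes and R. Simmons. Solving generalized semi-Markov decision processes using continuous phase-type distributions. In *AAAI*, pages 742–747, 2004.

[17] A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
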